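# The Lifting Operation in Branch-and-Lift: A Szegő–Widom Theorem for Convex Control Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** The lifting operation of branch-and-lift bounds the next expansion coefficient of a constrained control, given the preceding ones. This paper determines the size and shape of the set of possible values at high orders. We allow orthogonal polynomial bases with a bounded weight, any number of inputs, and compact convex constraints. The control must have a log-integrable distance to the constraint boundary on a finite union $S\subseteq[0,T]$ of intervals. The limits of the support functions of the rescaled sets are then the values, possibly infinite, of explicit convex problems over bounded analytic functions. These values are finite if $S=[0,T]$, or if outside $S$ the control takes values at the vertices of a polytope and switches finitely often, along edges. In these cases, for the Legendre basis, the set at order $M$ has size $\sqrt M\,(4\operatorname{cap}(S)/T)^M$ and an asymptotically almost periodic shape. In the same setting, we find the sharp threshold for how many further coefficients are determined with exponential accuracy.

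**Keywords** Optimal control · Branch-and-lift · Markov moment problem · Szegő–Widom asymptotics

## 1 Introduction

The branch-and-lift algorithm of Houska and Chachuat [1] searches for a globally optimal control by branching on its first $M+1$ expansion coefficients. From time to time it adds one coefficient, whose range it computes from the earlier coefficients and the control constraints. The analyses in [1, 2] concentrate on the error caused by truncating the expansion. This paper examines the lifting step itself: *how much do the known coefficients of a constrained control reveal about the next one?*

By duality, this is an extremal problem for vector-valued polynomials. Two bodies of earlier work are relevant.

**Scalar Problems** are well understood.

1. For one input with interval bounds, the question belongs to the *Markov moment problem* [3]. The zero control gives the Korkin–Zolotarev problem, and a bang-bang control with finitely many switches is determined by finitely many moments. An exponential transform reduces the general scalar case to moments of positive measures.
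2. The asymptotics of *extremal polynomials* go back to Szegő [4] for one interval and Widom [5] for several. Peherstorfer and Yuditskii [6] allow infinitely many mass points in the gaps. Recent results for $L^p$ norms include [7–9].

**Vector Problems** have been treated for quadratic norms. This is the matrix Szegő theory of Wiener and Masani [10]. Kozhan [11] treats infinitely many mass points, and Lahiry [12] treats several intervals.

Neither theory covers lifting with several coupled inputs. The norm in the dual problem is then the support function of a convex set, centered at the current control value. It is in general neither quadratic nor symmetric, and it vanishes on a cone wherever the control is saturated. To our knowledge, no Szegő-type limit theorem is available for such norms. The contributions of this paper are the following:

(i) Under a Szegő condition on a finite union $S$ of intervals, we prove such a theorem for arbitrary compact convex constraints (Theorem 4.1). The limit is finite if $S=[0,T]$, or if the remaining arcs are bang arcs of a polytope with finitely many switches along edges.

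(ii) We find the exact exponential accuracy to which the earlier coefficients must be known for this limit to hold. For $S=[0,T]$, we show that the Szegő condition is necessary for a limit of positive volume (Theorem 4.2).

(iii) For the Legendre basis, under the Szegő condition and the finiteness conditions in (i), we find the sharp ratio $\theta$ such that $M$ coefficients determine roughly the first $\theta M$ with exponential accuracy (Theorem 5.1).

Several tools are borrowed. The trial polynomials are built in the manner of Faber and Widom [5], truncation by outer functions is standard in Hardy space theory [13], and averaging over a fast phase is familiar from two-scale convergence [14]. The step that replaces Hilbert space methods is a Fejér kernel inequality valid for every sublinear integrand, namely (11) below.

Sections 2 and 3 set up the problem and recall classical facts. Section 4 states the limit theorem, Sect. 5 treats repeated lifting, Sect. 6 evaluates two cases in closed form, and Sect. 7 concludes. The appendices prove the theorems of Sect. 4. No result of [1] is used.

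## 2 Problem Statement

Let $\mathbb U$ be the set of measurable $v:[0,T]\to\mathbb R^m$ with $v(t)\in\mathbb F_u(t)$ almost everywhere. The dynamics do not enter the lifting operation and are omitted. Three blanket assumptions apply throughout:

**A1:** The sets $\mathbb F_u(t)$ are nonempty, compact, convex, uniformly bounded, and measurable in $t$.

**A2:** The weight $\mu:[0,T]\to(0,\infty)$ is measurable and bounded. The basis functions $\Phi_i(t)=\kappa_it^i+\cdots$, with $\kappa_i>0$, are orthogonal polynomials for $\mu$, and $\sigma_i:=\int_0^T\Phi_i^2\mu\,dt$.

**A3:** The set $S\subseteq[0,T]$ is a union of $\ell\ge1$ disjoint compact intervals of positive length.

The coefficients of a control are $a_i(v):=\sigma_i^{-1}\int_0^Tv\,\Phi_i\,\mu\,dt$. We fix a reference control $u\in\mathbb U$, and think of $S$ as the union of its unsaturated arcs.

**Definition 2.1** The *lifting set* of order $M$ and radius $r\ge0$ is

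$$\mathbb L_M(r):=\Big\{a_{M+1}(v)\ \Big|\ v\in\mathbb U,\ \sum_{i=0}^M\sigma_i|a_i(v)-a_i(u)|^2\le r^2\Big\}.$$

Suppose that a node of the search contains the coefficient vector of $u$ and lies in this ball of radius $r$. Its set of possible next coefficients then lies between $\mathbb L_M(0)$ and $\mathbb L_M(r)$. The lifting operation [1, Eq. (18)] returns the interval hull of that set.

### 2.1 Notation

We write $n:=M+1$ and $x\cdot y:=\sum x_iy_i$, also for complex vectors. The norm of $L^2(\mu\,dt)$ is $\|\cdot\|_\mu$, and $\Pi_M$ is the orthogonal projection onto polynomials of degree at most $M$. Polynomials have real, possibly vector, coefficients. The open upper half-plane is $\mathbb C_+$ and the open unit disc is $\mathbb D$. Constants $C$ do not depend on $n$.

The constraints enter through

$$h(t,\xi):=\mu(t)\max_{v\in\mathbb F_u(t)}\xi\cdot(v-u(t)),\qquad \delta(t):=\min_{|\xi|=1}h(t,\xi),\qquad \mathcal N(t):=\{\xi\mid h(t,\xi)=0\}.$$

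The function $h(t,\cdot)$ is sublinear on $\mathbb R^m$, and $\delta(t)|\xi|\le h(t,\xi)\le C|\xi|$. The quotient $\delta/\mu$ is the distance from $u(t)$ to the boundary of $\mathbb F_u(t)$, and $\mathcal N(t)$ is the normal cone at $u(t)$. For $t\notin[0,T]$ we set $\mathcal N(t):=\mathbb R^m$.

## 3 Background

### 3.1 Duality

The following is the usual duality of moment problems [3].

**Proposition 3.1** *For every polynomial $p_0$ and every $r\geq0$,*

$$\max_{\substack{w\in\mathbb U-u\\ \|\Pi_Mw\|_\mu\le r}}\int_0^Tp_0\cdot w\,\mu\,dt=\inf_{\deg Q\le M}\Big\{\int_0^Th(t,p_0+Q)\,dt+r\|Q\|_\mu\Big\}.$$

*Proof* Apply the minimax theorem to $\int(p_0+Q)\cdot w\,\mu\,dt+r\|Q\|_\mu$, noting that $\mathbb U-u$ is convex and weakly compact in $L^2$. The infimum over $Q$ equals $\int p_0\cdot w\,\mu\,dt$ if $\|\Pi_Mw\|_\mu\le r$, and $-\infty$ otherwise. The maximum over $w$ can be taken pointwise, by measurable selection. □

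### 3.2 Potential Theory

We use standard facts from [15, 16]. Let $\gamma:=\operatorname{cap}(S)$ be the logarithmic capacity of $S$, and let $d\omega=\rho\,dt$ be its equilibrium measure. The density $\rho$ is positive and analytic in the interior of $S$, with inverse square root singularities at the endpoints. Put

$$g(z):=\int\log|z-s|\,d\omega(s)-\log\gamma,\qquad B(z):=\gamma\exp\Big(-\int\log(z-s)\,d\omega(s)\Big),$$

where $B$ is defined on $\overline{\mathbb C_+}$ with $\arg(z-s)\in[0,\pi]$. Then $|B|=e^{-g}$, and $zB(z)\to\gamma$ at infinity.

The Green function $g$ is continuous, vanishes on $S$, and is positive elsewhere. Its normal derivative in the interior of $S$ is $\pi\rho$, and $g(t)\ge C^{-1}\operatorname{dist}(t,S)^{1/2}$ on $[0,T]$. We set $g_{\max}:=\max_{[0,T]}g$.

The *gaps* $I_0,\dots,I_\ell$ are the components of $\mathbb R\setminus S$, from left to right. Let $\omega_j$ be the $\omega$-mass to the right of $I_j$, and let $\alpha_j(n):=e^{i\pi n\omega_j}$. Then

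$$\alpha_j(n)B^n=e^{-ng}\quad\text{on }I_j.\tag{1}$$

The vector $\alpha(n)$ belongs to the compact group

$$\mathbb G:=\{\alpha\in\mathbb C^{\ell+1}\mid |\alpha_j|=1,\ \alpha_0=\pm1,\ \alpha_\ell=1\}.$$

We write $g_0,B_0,\rho_0$ for the corresponding objects of $[0,T]$, whose capacity is $T/4$. With $t(s):=\frac T2(1+\cos s)$ for $0\le s\le\pi$, we have $B_0(t(s))=e^{-is}$. Also $\rho_0(t)=1/(\pi\sqrt{t(T-t)})$. The function $g-g_0$ is harmonic outside $[0,T]$ and equals $\log(T/(4\gamma))$ at infinity. The maximum principle therefore gives

$$0<\log\frac T{4\gamma}<g_{\max}\quad\text{if }S\ne[0,T].\tag{2}$$

### 3.3 Bounded Analytic Functions

Bounded holomorphic functions are identified with their boundary values. We need three properties [13]:

**P1.** A function with almost everywhere real boundary values on a real interval extends across it by reflection, with the same bound.

**P2.** If a bounded sequence converges pointwise in $\mathbb C_+$, or in an upper half-disc, then its boundary values on the real axis converge weak-\* in $L^\infty$. This follows from Cauchy's theorem on half-discs.

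**P3.** For a nonzero bounded $f$ on $\mathbb D$, the function $\log|f|$ is integrable on the circle. In particular, $f$ cannot vanish on a boundary set of positive measure.

## 4 Limit Shape of the Lifting Sets

Define the rescaled lifting set $\mathbb X_n(r)$ by

$$\mathbb L_M(r)=a_n(u)+\frac{\kappa_n\gamma^n}{\sigma_n}\,\mathbb X_n(r).$$

It is compact and convex, and contains $0$. By Proposition 3.1 with $p_0=c\,\Phi_n/(\kappa_n\gamma^n)$, its support function is

$$V_n(c,r)=\inf\Big\{\int_0^Th(t,p)\,dt+r\|\Pi_Mp\|_\mu\ \Big|\ p(t)=c\,(t/\gamma)^n+\text{lower terms}\Big\}.\tag{3}$$

The limit problem involves an averaged version of $h$.

**Definition 4.1** For $\zeta\in\mathbb C^m$, let

$$\bar h(t,\zeta):=\inf_{\lambda\in\mathbb R^m}\frac1{2\pi}\int_0^{2\pi}h\big(t,\lambda+2\operatorname{Re}(\zeta e^{is})\big)\,ds.$$

This function is measurable in $t$, and it is a complex seminorm in $\zeta$. The minimax argument of Proposition 3.1 gives

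$$\bar h(t,\zeta)=\mu(t)\max_v\ \operatorname{Re}\Big(\zeta\cdot\frac1\pi\int_0^{2\pi}v(s)e^{-is}ds\Big),\tag{4}$$

where $v$ ranges over the measurable maps $[0,2\pi]\to\mathbb F_u(t)$ with mean $u(t)$.

**Definition 4.2** For $\alpha\in\mathbb G$, let $\mathcal H(\alpha)$ be the convex cone of bounded holomorphic $q:\mathbb C_+\to\mathbb C^m$ such that

$$\alpha_jq(t)\in\mathcal N(t)\quad\text{for almost all }t\in I_j,\quad j=0,\dots,\ell.$$

By P1, such a $q$ extends holomorphically to infinity, with $q(\infty)\in\mathbb R^m$. With $\inf\varnothing:=\infty$, set

$$\Lambda_\alpha(c):=\inf\Big\{\int_S\bar h(t,q(t))\,dt\ \Big|\ q\in\mathcal H(\alpha),\ q(\infty)=c\Big\}.$$

We use one assumption on $S$ and one on its complement.

**Assumption 4.1** (Szegő condition) $\int\log\delta\,d\omega>-\infty$.

**Assumption 4.2** (Regular bang arcs) *On $[0,T]\setminus S$, the set $\mathbb F_u(t)$ is a fixed polytope with nonempty interior, and $u$ is piecewise constant with finitely many pieces and with vertex values. Each jump in $(0,T)\setminus S$ is between the two ends of an edge.*

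Assumption 4.2 is void if $S=[0,T]$.

**Theorem 4.1** *Let Assumption 4.1 hold, and let $r_M\ge0$ satisfy $r_Me^{Mg_{\max}}\to0$.*

*(a) Along every sequence of orders $n\to\infty$ with $\alpha(n)\to\alpha$,*

$$V_n(c,r_M)\to\Lambda_\alpha(c)\in[0,\infty]\quad\text{for all }c\in\mathbb R^m.$$

*(b) Let Assumption 4.2 hold as well. Then $\Lambda_\alpha$ is the support function of a compact convex set $\mathbb K(\alpha)$, which contains $0$ in its interior and depends continuously on $\alpha\in\mathbb G$. The Hausdorff distance between $\mathbb X_n(r_M)$ and $\mathbb K(\alpha(n))$ tends to zero.*

The proof is given in Appendix A. The Legendre basis of [1] has $\mu=1$, $\kappa_n=\binom{2n}nT^{-n}$ and $\sigma_n=T/(2n+1)$, so Stirling's formula yields the following.

**Corollary 4.1** *For the Legendre basis, under the hypotheses of Theorem 4.1(b),*

$$\mathbb L_M(r_M)=a_n(u)+\frac2T\sqrt{\frac n\pi}\,\Big(\frac{4\operatorname{cap}(S)}T\Big)^n\big(\mathbb K(\alpha(n))+o(1)\big).$$

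Within this class of controls, (2) shows that the lifting sets contract exponentially exactly when there is a bang arc. Without one they grow like $\sqrt M$. In particular, the uniform width bound of [1, Proposition 5.3] does not hold for the Legendre basis.

**Remark 4.1** By (4), $\bar h(t,\zeta)/\mu(t)$ is the maximum of $\operatorname{Re}(\zeta\cdot f'(0))$ over holomorphic $f:\mathbb D\to\mathbb F_u(t)+i\mathbb R^m$ with $f(0)=u(t)$. For interior $u(t)$, it is thus the dual norm of the Kobayashi metric of the tube over the constraint set.

If $S=[0,T]$, then $\Lambda_\alpha$ does not depend on $\alpha$. It is the complex interpolation norm [17] of the family $\bar h(t,\cdot)/\rho(t)$, restricted to real vectors. The limit body is then centrally symmetric, whatever the constraints are.

The next theorem, proved in Appendix B, shows that the exponent $g_{\max}$ is optimal. It also gives a converse for the Szegő condition when $S=[0,T]$.

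**Theorem 4.2** *(a) Let $S\ne[0,T]$ and let Assumption 4.1 hold. If $r_M\ge e^{-bM}$ for some $b<g_{\max}$, then $V_n(c,r_M)\to\infty$ for every $c\ne0$.*

*(b) Let $S=[0,T]$. If Assumption 4.1 fails, then $\operatorname{vol}\mathbb X_n(0)\to0$.*

Assumption 4.2 is used only through the following lemma.

**Lemma 4.1** *Under Assumption 4.2, there is $d_0$ with the following property. For all $d\ge d_0$ and $c\in\mathbb R^m$, some polynomial $P(t)=ct^d+\cdots$ satisfies $P(t)\in\mathcal N(t)$ almost everywhere outside $S$.*

*Proof* Let $\tau_1,\dots,\tau_K$ be the jumps in $(0,T)\setminus S$, with left and right values $v_k^-$ and $v_k^+$. Choose a $C^1$ curve $\xi:[0,T]\to\mathbb R^m$ with two properties:

- The linear form $\xi(\tau_k)$ is maximized over the polytope exactly on the edge $[v_k^-,v_k^+]$, and $\dot\xi(\tau_k)\cdot(v_k^+-v_k^-)>0$.
- At every other point of the closure of a bang arc, $\xi$ lies in the interior of the normal cone of that arc's vertex.

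The first property implies the second near $\tau_k$. Since the interiors of the cones are convex, such a curve exists.

Both properties persist under $C^1$-small perturbations that vanish at all $\tau_k$. Hence $\xi$ can be taken to be a polynomial. For $d>\max(K,\deg\xi)$, the polynomial $P=R\xi+c\,t^{d-K}\prod_k(t-\tau_k)$ then works for all large $R$. □

## 5 Repeated Lifting

This section asks how many consecutive lifts produce narrow intervals. We use the Legendre basis and put $\hat\Phi_k:=\Phi_k/\sqrt{\sigma_k}$. The uncertainty left in the $k$th orthonormal coefficient is

$$\Delta_{M,k}(c):=\max\Big\{\int_0^Tc\cdot w\,\hat\Phi_k\,dt\ \Big|\ w\in\mathbb U-u,\ \Pi_Mw=0\Big\}.$$

The bound $\Delta_{M,k}(c)\le C|c|$ holds without any knowledge of the earlier coefficients. Define

$$\theta:=\inf_{t\in\operatorname{int}S}\frac{\rho(t)}{\rho_0(t)}.$$

**Theorem 5.1** *Consider the Legendre basis.*

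*(a) If Assumption 4.2 holds and $\theta'<\theta$, then there are $C,b>0$ such that $\Delta_{M,k}(c)\le Ce^{-bM}|c|$ for all $M$ and all $k\le\theta'M$.*

*(b) If Assumption 4.1 holds and $\theta'>\theta$, then $\liminf_{M\to\infty}\inf_{k\ge\theta'M}\Delta_{M,k}(c)>0$ for every $c\ne0$.*

We first compare the two Green functions.

**Lemma 5.1** *We have $\liminf g(z)/g_0(z)\ge\theta$ as $g_0(z)\downarrow0$. Moreover, $\theta>1$ if $S\ne[0,T]$.*

*Proof* Substitute $z=\frac T2+\frac T4(\zeta+\zeta^{-1})$ with $\zeta\in\mathbb D$. Then $g_0=-\log|\zeta|$, and $g-g_0$ is the Poisson integral of $g(t(s))\ge0$. As $\zeta\to e^{is_0}$, Fatou's lemma gives

$$\liminf\frac g{g_0}\ \ge\ D(s_0):=1+\frac1\pi\int_0^{2\pi}\frac{g(t(s))}{|e^{is}-e^{is_0}|^2}\,ds.$$

Suppose that $t(s_0)$ is interior to $S$ relative to $[0,T]$. Then the integrand vanishes near $s_0$, so $g/g_0\to D(s_0)$ and $D$ is continuous at $s_0$. Comparing normal derivatives gives $D=\rho/\rho_0$ at such points other than $0$ and $T$. By continuity, $D\ge\theta$ at all of them.

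At every other point $D=\infty$, because $g\ge C^{-1}\operatorname{dist}(\cdot,S)^{1/2}$. The first claim follows by compactness. The second follows from $D\ge1+\frac1{4\pi}\int_0^{2\pi} g(t(s))\,ds$. □

*Proof of Theorem 5.1* (a) Lemma 4.1 provides $P_1,\dots,P_m$ of a common degree $d$ whose leading coefficients are the unit vectors. In particular, $\det(P_1,\dots,P_m)\not\equiv0$. Fix $\theta''\in(\theta',\theta)$. By Lemma 5.1, there is $\varepsilon>0$ such that, on the ellipse $\Gamma:=\{g_0=\varepsilon\}$, we have $g\ge\theta''\varepsilon$ and this determinant has no zero.

Let $Q$ be a Fekete polynomial of $S$ of degree $l:=\lfloor(M-d)/2\rfloor$, scaled so that $\max_S|Q|=1$. Then $|Q|^{1/l}\to e^g$ uniformly on $\Gamma$ [15, Sect. 5.5].

We now use the Chebyshev–Markov device of multiplying by a square. Let $w\in\mathbb U-u$ with $\Pi_Mw=0$, and put $f_j:=Q^2P_j\cdot w$. Then $\int f_j\,dt=0$, and $f_j\le0$ outside $S$. Therefore $\int|f_j|\,dt\le2\int_S|f_j|\,dt\le C$.

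The Cauchy transform $F(z):=\int_0^T\frac{w(t)}{z-t}\,dt$ satisfies

$$Q(z)^2P_j(z)\cdot F(z)=\int_0^T\frac{f_j(t)}{z-t}\,dt,$$

because the difference of the two sides is the integral of $w$ against a polynomial of degree less than $M$. Thus $|F|\le e^{-\theta''\varepsilon M+o(M)}$ on $\Gamma$, uniformly in $w$.

Since $|\Phi_k|\le1$ on $[0,T]$, the Bernstein–Walsh inequality gives $|\hat\Phi_k|\le\sqrt{(2k+1)/T}\,e^{k\varepsilon}$ on $\Gamma$. The claim now follows from

$$\int_0^Tw\,\hat\Phi_k\,dt=\frac1{2\pi i}\oint_\Gamma F\,\hat\Phi_k\,dz.$$

(b) Suppose that the claim fails. By Proposition 3.1, along a sequence $M\to\infty$ there are indices $k\ge\theta'M$ and polynomials $p_M$ of degree at most $M$ with

$$\int_S\delta\,|c\,\hat\Phi_k-p_M|\,dt\to0.\tag{5}$$

In particular, $\int_S\delta|p_M|\,dt$ is bounded. Lemma A.2 gives holomorphic functions $\phi_M$ on $\mathbb C_+$ with $|\phi_M|\le1$ and $|\phi_MB^Mp_M|\le R$, and with $|\phi_M(i)|$ bounded away from zero. Along a subsequence, $\phi_M\to\phi\not\equiv0$ pointwise.

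Choose $t_0\in\operatorname{int}S$ with $\theta'\rho_0(t_0)>\rho(t_0)$. Then $\theta'g_0>g$ in a small upper half-disc about $t_0$, whose diameter is a compact interval $J\subset\operatorname{int}S$. In this half-disc,

$$|\phi_MB_0^kp_M|\le Re^{-M(\theta'g_0-g)}.$$

By P2, $\phi_MB_0^kp_M\to0$ weak-\* on $J$.

Laplace's formula [4, Theorem 8.21.2] states that $\hat\Phi_k=AB_0^{-k}+\bar AB_0^k+o(1)$ uniformly on $J$, for a continuous function $A$ without zeros. By P2, $\phi_M\to\phi$ and $\phi_MB_0^{2k}\to0$ weak-\*. Hence

$$\phi_MB_0^k\,(c\,\hat\Phi_k-p_M)\to c\,A\phi\quad\text{weak-* on }J.$$

By (5), and since $\delta>0$ almost everywhere on $S$, this limit is zero. Thus $\phi=0$ on $J$, contradicting P3. □

## 6 Case Studies

**A Single Input with One Unsaturated Arc** Let $\mathbb F_u=[-1,1]$, let $S$ be an interval, and let Assumption 4.1 hold. Outside $S$, let $u=\pm1$ change sign at points $\tau_k\in(0,T)\setminus S$. These may accumulate at the ends of $S$, provided that $\sum_kg(\tau_k)<\infty$. This condition allows geometric chattering of Fuller type.

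**Corollary 6.1** *In this setting, for $c=\pm1$,*

$$V_n(c,0)\sim|S|\exp\Big(\int\log\Big(\mu\cos\frac{\pi u}2\Big)d\omega+\sum_kg(\tau_k)+g(T)\mathbf 1_{c\ne u(T)}+g(0)\mathbf 1_{(-1)^nc\ne u(0)}\Big).$$

*Proof* The maximum in (4) is attained by $v=1$ on an arc of length $\pi(1+u)$ and $v=-1$ elsewhere. This gives $\bar h(t,\zeta)=\frac4\pi\mu\cos(\pi u/2)\,|\zeta|$. The objective of $\Lambda_\alpha$ is therefore $\int W|q|\,d\omega$, with $W:=4\mu\cos(\pi u/2)/(\pi\rho)$. Note that $\int\log(\pi\rho)\,d\omega=-\log(|S|/4)$.

The map $B$ identifies the complement of $S$ with $\mathbb D$. The sign conditions force every feasible $q$ to vanish at each $\tau_k$. They force another zero in $[T,\infty)$ if $T\notin S$ and $c\ne u(T)$. Likewise, they force one in $(-\infty,0]$ if $0\notin S$ and $\alpha_0c\ne u(0)$. Since $g$ increases away from $S$, Jensen's formula and the arithmetic–geometric mean inequality bound $\Lambda_\alpha(c)$ below by the stated value.

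Conversely, take the Blaschke product with exactly these zeros, placing the last two at $T$ and $0$ when they are required. Multiply it by the outer function of modulus $1/(W+\varepsilon)$, and normalize so that $q(\infty)=c$. This $q$ is feasible, and letting $\varepsilon\downarrow0$ gives the reverse inequality. Now apply Theorem 4.1(a) to each parity of $n$. □

This scalar formula has the form familiar from [6], with switches in the role of mass points. It shows that the dependence on $\alpha(n)$ cannot be removed.

For example, let $S$ be the middle half of the horizon, with finitely many switches outside it. Then the Legendre lifting intervals have width of order $\sqrt M\,2^{-M}$, and $\theta=2$. The critical node radius is $(2+\sqrt3)^{-M}$.

**Two Inputs Constrained to a Triangle** Let $\mathbb F_u=\{v\ge0\mid v_1+v_2\le1\}$, as in the relaxation of a system with three modes. Let $\mu=1$ and $S=[0,T]$, and let $u$ be a constant interior point. Then $\bar h$ does not depend on $t$, and $\log\bar h(q)$ is subharmonic. Hence

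$$\int_0^T\bar h(q)\,dt\ge\bar h(c)\exp\Big(-\int\log\rho\,d\omega\Big)=\frac{\pi T}4\bar h(c).$$

This bound is approached by $c$ times normalized outer functions of modulus proportional to $\min(\rho,R)$, as $R\to\infty$.

By (4), $\mathbb K$ consists of the vectors $x=\frac T4\int_0^{2\pi}v(s)\cos s\,ds$, where $v$ has mean $u$. Put $u_0:=1-u_1-u_2$ and $x_0:=-x_1-x_2$. Each $x_j$ satisfies $|x_j|\le\frac T2\sin\pi u_j$. Place one vertex of the triangle on an arc centered at $s=0$, another on an arc centered at $s=\pi$, and the third elsewhere. This attains one upper bound and one lower bound at once, and so produces all six corners of

$$\mathbb K=\Big\{x\in\mathbb R^2\ \Big|\ |x_j|\le\frac T2\sin\pi u_j,\ j=0,1,2\Big\}.$$

Thus the limit shape for the triangle is a centrally symmetric hexagon.

## 7 Conclusions

For controls that satisfy a Szegő condition on finitely many arcs and have regular bang arcs elsewhere, the lifting sets have been determined to leading order. The capacity of the unsaturated arcs gives their rate, and a convex problem over bounded analytic functions gives their shape. Exponential contraction comes from saturation, and the full rate is visible only in exponentially small nodes. No bound on the run time of branch-and-lift is claimed.

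Box constraints split into scalar problems, each with its own set $S$. For other constraints, arcs on faces of intermediate dimension or on a curved boundary can make the limit in Theorem 4.1(a) infinite. The correct rate in that case remains open.

## Appendix A: Proof of Theorem 4.1

We begin with two lemmas. A *phase shift* is a vector $\vartheta\in\mathbb R^{\ell+1}$ with $\vartheta_0=\vartheta_\ell=0$. The product $\alpha e^{i\vartheta}$ is taken componentwise.

**Lemma A.1** *For every phase shift $\vartheta$, there is a holomorphic $\psi_\vartheta$ on $\mathbb C_+$ with $\psi_\vartheta(\infty)=1$, $|\log\psi_\vartheta|\le C|\vartheta|$ and $\psi_\vartheta\mathcal H(\alpha e^{i\vartheta})=\mathcal H(\alpha)$. Consequently,*

$$e^{-C|\vartheta|}\Lambda_\alpha\le\Lambda_{\alpha e^{i\vartheta}}\le e^{C|\vartheta|}\Lambda_\alpha.\tag{6}$$

*Here $C$ depends only on $S$.*

*Proof* For $0<j<\ell$, choose a real $\chi_j\in C_c^\infty(\mathbb R)$ that equals $1$ on $I_j$ and $0$ on the other gaps. The function $L_j(z):=\frac1\pi\int\frac{\chi_j(s)}{s-z}\,ds$ is bounded on $\mathbb C_+$, vanishes at infinity, and has imaginary part $\chi_j$ on $\mathbb R$. Take $\psi_\vartheta:=\exp\sum_j\vartheta_jL_j$, whose argument on $I_j$ is $\vartheta_j$. Inequality (6) follows because $\bar h(t,\cdot)$ is a complex seminorm. □

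**Lemma A.2** *Let Assumption 4.1 hold, and let $E,\eta>0$. There is $R<\infty$ with the following property. For every $n$ and every polynomial $p$ with $\deg p\le n$ and $\int_S\delta|p|\,dt\le E$, there are a holomorphic $\phi$ on $\mathbb C_+$ and a phase shift $\vartheta$ such that*

$$|\phi|\le1,\qquad|\phi B^np|\le R,\qquad e^{i\vartheta_j}\phi>0\ \text{ on }I_j,$$

$$\phi(\infty)\ge e^{-\eta},\qquad|\phi(i)|\ge e^{-C\eta},\qquad|\vartheta|\le C\eta.$$

*Here $C$ depends only on $S$.*

*Proof* Let $U\ge0$ solve the Dirichlet problem in $(\mathbb C\cup\{\infty\})\setminus S$ with the continuous data $\log^+(|p|/R)$. Since $\log^+(xy)\le x+\log^+y$,

$$U(\infty)=\int\log^+\frac{|p|}R\,d\omega\le\frac E{\sqrt R}+\int\log^+\frac\rho{\delta\sqrt R}\,d\omega.$$

By Assumption 4.1, $\log^+(\rho/\delta)\in L^1(\omega)$. Dominated convergence lets us choose $R$, independently of $n$ and $p$, so that $U(\infty)\le\eta$.

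Let $\tilde U$ be the harmonic conjugate of $U$ on $\mathbb C_+$ with $\tilde U(\infty)=0$, and put $\phi:=e^{-U-i\tilde U}$. Since $U(\bar z)=U(z)$, the function $\tilde U$ has a constant value $\vartheta_j$ on each gap, and $\vartheta_0=\vartheta_\ell=0$.

Harnack's inequality bounds $U$ and $\nabla U$ by $C\eta$ on any fixed compact subset of $\mathbb C\setminus S$. This gives the bound on $|\phi(i)|$. Integration along fixed semicircles from $I_\ell$ to $I_j$ gives the bound on $\vartheta$.

Finally, $\log|p|-ng-U$ is subharmonic outside $S$, bounded above near infinity, and at most $\log R$ on $S$. The maximum principle gives $|\phi B^np|\le R$. □

For the next two propositions, fix a sequence of orders with $\alpha(n)\to\alpha$.

**Proposition A.1** *If $r_Me^{Mg_{\max}}\to0$, then $\limsup V_n(c,r_M)\le\Lambda_\alpha(c)$.*

*Proof* Let $q\in\mathcal H(\alpha)$ with $q(\infty)=c$. For large $n$, Lemma A.1 gives $q_n\in\mathcal H(\alpha(n))$ with $q_n(\infty)=c$ and $q_n\to q$ uniformly.

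*Step 1: trial polynomials.* By (1), the function $\varphi_n:=B^{-n}q_n$ takes values in $\mathcal N(t)\subseteq\mathbb R^m$ on all gaps. It therefore extends by reflection to $\mathbb C\setminus S$. Let $p_n=c\,(z/\gamma)^n+\cdots$ be its polynomial part at infinity, which has real coefficients.

On $\mathbb R$, put $f_n:=\mathbf 1_S\varphi_n$, using boundary values from above. Cauchy's formula gives

$$\varphi_n(z)-p_n(z)=\frac1{2\pi i}\int\frac{f_n(s)-\bar f_n(s)}{s-z}\,ds.$$

Let $P_+$ be the orthogonal projection of $L^2(\mathbb R)$ onto the Hardy space $H^2(\mathbb C_+)$. The right-hand side has boundary values $P_+(f_n-\bar f_n)$. Since $P_+\bar f=\bar f-\overline{P_+f}$, we obtain

$$p_n=\varphi_n+\bar f_n-2\operatorname{Re}P_+f_n\quad\text{almost everywhere on }\mathbb R.\tag{7}$$

Because $|B|=1$ on $S$,

$$\|P_+f_n\|_2^2=\int\bar f_n\cdot P_+f_n\,dt=\int_S\bar q_n\cdot B^nP_+f_n\,dt.$$

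The sequence $B^nP_+f_n$ is bounded in $H^2$ and tends to zero pointwise in $\mathbb C_+$, so it tends to zero weakly. Meanwhile $q_n\to q$ strongly in $L^2(S)$. Hence $\|P_+f_n\|_2\to0$, and (7) becomes

$$p_n=2\operatorname{Re}(q\bar B^n)+o(1)\ \text{ in }L^2(S),\qquad p_n=\varphi_n+o(1)\ \text{ in }L^2([0,T]\setminus S).\tag{8}$$

In particular, $\|p_n\|_\mu\le Ce^{ng_{\max}}$.

*Step 2: averaging.* Let $\varepsilon>0$. The infimum in Definition 4.1 can be taken over a countable dense set. By dominated convergence, there is therefore a simple function $\lambda:S\to\mathbb R^m$ such that $G(t,\beta):=h\big(t,\lambda(t)+2\operatorname{Re}(q(t)\bar\beta)\big)$ satisfies

$$\int_S\frac1{2\pi}\int_0^{2\pi}G(t,e^{is})\,ds\,dt\le\int_S\bar h(t,q)\,dt+\varepsilon.\tag{9}$$

On $|\beta|=1$, the function $G$ is bounded and Lipschitz in $\beta$, uniformly in $t$. Its Fejér means in $\beta$ thus converge uniformly. By P2 and conjugation, $B^{jn}\to0$ weak-\* on $S$ for every integer $j\ne0$. It follows that $\int_SG(t,B^n)\,dt$ converges to the left-hand side of (9).

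Choose a polynomial $Q$ with $\|Q-\mathbf 1_S\lambda\|_{L^1(0,T)}\le\varepsilon$. For large $n$, the polynomial $p_n+Q$ is admissible in (3), and $r_M\|p_n+Q\|_\mu\to0$. The function $h$ is uniformly Lipschitz in $\xi$, and $h(t,\varphi_n)=0$ outside $S$. Hence (8) and (9) give

$$\limsup V_n(c,r_M)\le\int_S\bar h(t,q)\,dt+C\varepsilon.$$

Let $\varepsilon\to0$ and take the infimum over $q$. □

**Proposition A.2** *Under Assumption 4.1, $\liminf V_n(c,0)\ge\Lambda_\alpha(c)$.*

*Proof* We may assume that the lower limit $V$ is finite. Along a subsequence, choose $p_n=c\,(t/\gamma)^n+\cdots$ with $\int_0^Th(t,p_n)\,dt\to V$, and let $E$ be a bound for these integrals.

*Step 1: a feasible limit.* Fix $\eta>0$, and let $\phi_n,\vartheta^{(n)}$ be given by Lemma A.2. Put

$$\beta_n:=\phi_nB^n,\qquad q_n:=\beta_np_n.$$

Then $|\beta_n|\le1$, $|q_n|\le R$ and $q_n(\infty)=\phi_n(\infty)c$. By (1),

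$$\alpha_j(n)e^{i\vartheta_j^{(n)}}q_n=|\phi_n|e^{-ng}p_n\quad\text{on }I_j.\tag{10}$$

The right-hand side is real. By P1, $q_n$ extends with the same bound across each gap and to a fixed neighborhood of infinity.

By Montel's theorem, we may assume that $q_n\to q$ locally uniformly in $\mathbb C_+$, on the gaps, and near infinity. We may also assume that $\vartheta^{(n)}\to\vartheta$. Then $|\vartheta|\le C\eta$, and $q(\infty)=e^{-\eta'}c$ for some $\eta'\in[0,\eta]$.

For a compact $J\subset I_j\cap[0,T]$, (10) gives

$$\int_Jh\big(t,\alpha_j(n)e^{i\vartheta_j^{(n)}}q_n\big)\,dt\le Ee^{-n\min_Jg}\to0.$$

Thus $q\in\mathcal H(\alpha e^{i\vartheta})$.

*Step 2: the cost of the limit.* Fix $N\ge1$ and put $k_j:=1-j/(N+1)$. The harmonic polynomial $F_N(\zeta):=1+2\operatorname{Re}\sum_{j=1}^Nk_j\zeta^j$ equals the Fejér kernel on the unit circle. It is therefore nonnegative on $\overline{\mathbb D}$, and its mean over any circle centered at $0$ is $1$. Define

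$$H(t;\zeta_1,\dots,\zeta_N):=\inf_{\lambda\in\mathbb R^m}\frac1{2\pi}\int_0^{2\pi}h\Big(t,\lambda+2\operatorname{Re}\sum_{j=1}^Nk_j\zeta_je^{ijs}\Big)ds.$$

Since $p_n(t)$ is real and $h$ is positively homogeneous, the choice $\lambda=p_n(t)$ shows that, almost everywhere on $S$,

$$h(t,p_n)=\frac1{2\pi}\int_0^{2\pi}h\big(t,F_N(\beta_ne^{is})\,p_n\big)\,ds\ \ge\ H\big(t;q_n,\beta_nq_n,\dots,\beta_n^{N-1}q_n\big).\tag{11}$$

We have $\beta_n\to0$ pointwise in $\mathbb C_+$. By P2, the arguments of $H$ converge weakly in $L^2(S)$ to $(q,0,\dots,0)$.

The integrand $H$ is measurable in $t$, and it is convex and uniformly Lipschitz in the other variables. Its integral is therefore weakly lower semicontinuous, and

$$V\ge\int_SH(t;q,0,\dots,0)\,dt=\frac N{N+1}\int_S\bar h(t,q)\,dt.$$

Letting $N\to\infty$ and using (6), we obtain

$$V\ge e^{-\eta}\Lambda_{\alpha e^{i\vartheta}}(c)\ge e^{-C\eta}\Lambda_\alpha(c).$$

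Since $C$ depends only on $S$ and $\eta$ is arbitrary, the claim follows. □

*Proof of Theorem 4.1* Part (a) follows from the two propositions, because $V_n(c,0)\le V_n(c,r_M)$.

For (b), take $P$ from Lemma 4.1. By (1), $\gamma^{-d}B^dP$ belongs to $\mathcal H(\alpha(d))$ and equals $c$ at infinity. Both parities of $d$ are available, so (6) shows that $\Lambda_\alpha(c)<\infty$ for all $\alpha\in\mathbb G$. Being finite and sublinear, $\Lambda_\alpha$ is the support function of a compact convex set $\mathbb K(\alpha)$. By (6), this set depends continuously on $\alpha$.

For positivity we use Szegő's classical lower bound, as in [7, Eq. (1.6)]. Let $c\ne0$, and let $p$ be admissible in (3). Factoring the scalar polynomial $c\cdot p/|c|$ and using $g\ge0$ gives $\int\log|p|\,d\omega\ge\log|c|$. By Jensen's inequality,

$$V_n(c,0)\ge|c|\exp\int\log(\delta/\rho)\,d\omega>0.$$

By (a), the same bound holds for $\Lambda_\alpha$ at every limit point of $\alpha(n)$. Both signs of $\alpha_0$ occur among these points, so (6) shows that $0$ is interior to every $\mathbb K(\alpha)$.

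Finally, every sequence of orders has a subsequence with $\alpha(n)\to\alpha$. Along it, the finite convex functions $V_n(\cdot,r_M)$ and $\Lambda_{\alpha(n)}$ both converge pointwise to $\Lambda_\alpha$, hence uniformly on the unit sphere. This proves the claim on the Hausdorff distance. □

## Appendix B: Proof of Theorem 4.2

(a) Suppose that, along a subsequence, there are polynomials $p_n$ for which the objective in (3) is bounded. We may assume that $\alpha(n)$ converges. We have $\|\Pi_Mp_n\|_\mu\le Ce^{bn}$.

The polynomial $\Phi_n/\kappa_n$ has least norm among the monic polynomials of degree $n$. Comparison with the Chebyshev polynomial of $[0,T]$ gives

$$\|p_n-\Pi_Mp_n\|_\mu=|c|\,\gamma^{-n}\|\Phi_n/\kappa_n\|_\mu\le C\Big(\frac T{4\gamma}\Big)^n.$$

By (2), $\|p_n\|_\mu\le Ce^{b'n}$ for some $b'\in(0,g_{\max})$.

Construct $q_n\to q$ as in Step 1 of Proposition A.2, so that $q(\infty)\ne0$. Choose a compact interval $J\subset[0,T]$ of positive length on which $g>b'$. Since $|q_n|\le e^{-ng}|p_n|$, we have $\int_J|q_n|^2\mu\,dt\to0$. Hence $q=0$ on $J$, and so $q\equiv0$, a contradiction.

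(b) Suppose that $\operatorname{vol}\mathbb X_n(0)\ge\varepsilon>0$ along a subsequence. Choose $x_n^1,\dots,x_n^m\in\mathbb X_n(0)$ maximizing $|\det(x_n^1,\dots,x_n^m)|$. By Cramer's rule, $\mathbb X_n(0)\subseteq\sum_j[-1,1]\,x_n^j$, so this determinant is at least $2^{-m}\varepsilon$ in modulus.

Write $x_n^j=\gamma^{-n}\int_0^Tt^nw_n^j\mu\,dt$, where $w_n^j\in\mathbb U-u$ and $\Pi_Mw_n^j=0$. Let $W_n^j$ be the odd $2\pi$-periodic function equal to $(\mu w_n^j)(t(s))$ for $0<s<\pi$. The quotient $\sin((k+1)s)/\sin s$ is a polynomial in $t=t(s)$ with leading term $(t/\gamma)^k$. The Fourier coefficients of $W_n^j$ therefore satisfy

$$\widehat W_n^j(k)=0\quad\text{for }|k|\le n,\qquad\widehat W_n^j(n+1)=-\frac{2i}{\pi T}\,x_n^j.$$

The functions $W_n^j$ are uniformly bounded, so $W_n^j\to0$ weak-\*. Along a further subsequence, $e^{-i(n+1)s}W_n^j\to F^j$ weak-\*, and $F^j$ has no negative Fourier coefficients. Thus $f:=\det(F^1,\dots,F^m)$ is bounded and holomorphic on $\mathbb D$, with $f(0)\ne0$.

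Choose a measurable unit vector $\nu(t)$ with $h(t,\nu(t))=\delta(t)$, and regard $\nu$ and $\delta$ as functions of $s\in(0,\pi)$. There $\nu\cdot W_n^j\le\delta$, and hence

$$|\nu\cdot W_n^j|\le2\delta-\nu\cdot W_n^j.$$

Integrating over measurable subsets of $(0,\pi)$ and passing to the limit gives $|\nu\cdot F^j|\le2\delta$ almost everywhere.

Computing the determinant in an orthonormal basis that contains $\nu$ now gives $|f(e^{is})|\le C\delta(t(s))$ on $(0,\pi)$. By P3,

$$\int\log\delta\,d\omega=\frac1\pi\int_0^\pi\log\delta(t(s))\,ds>-\infty,$$

so Assumption 4.1 holds. □
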